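# Budgets and Marriages: Exchange Rules That Guarantee Stable Outcomes

Claude

*Autonomous unpublished manuscript*

*Abstract*

In this paper we ask which restrictions on multi-party exchange leave the core non-empty whatever the preferences. Each agent owns one object and cares only about what she receives. A contract is a trading cycle. A rule admits or forbids a cycle according to the number of transactions of each kind in it, and applies to markets of every size. We prove that the core is non-empty under any rule that combines one linear budget with pairwise "marriages" satisfying a parity condition. This contains the core existence theorems of Gale and Shapley and of Shapley and Scarf. We then prove that no other rule guarantees a non-empty core, among the rules that admit a two-agent or three-agent cycle whenever they admit its double. Without that proviso, a rule that guarantees a non-empty core must still be given by one budget, for each market size, on all cycles of four or more agents. Finally, a rule guarantees a non-empty weak bargaining set if and only if it guarantees a non-empty core. In particular, the weak bargaining set of a contract choice problem can be empty, contrary to a theorem of Lahiri.

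## 1. Introduction:

In a contract choice problem, as defined by Lahiri (2004), every coalition has a finite menu of contracts and every agent signs at most one. The leading examples come from the exchange of indivisible objects, where a contract is a trading cycle. Two theorems guarantee a non-empty core for all preferences. Shapley and Scarf (1974) do so when every cycle is allowed. Gale and Shapley (1962) do so when only pairs drawn from two opposite sides are allowed.

Between these cases lie what Lahiri calls generalized matching problems, in which some cycles are allowed and others are not. Their core can be empty, as it is for room-mates and for cyclic three-sided exchange (Biró and McDermid (2010)). Lahiri responds by restricting preferences and by weakening the solution concept.

Whoever runs a market usually controls its rules and not the preferences of its participants. We therefore ask which rules guarantee stability. Agents have types, transactions have kinds, and a rule decides on a cycle by counting its transactions of each kind. Caps on length, minimum sizes, fixed costs, quotas, parity requirements and two-sidedness are all rules in this sense. A guarantee must hold for any number of agents of each type and for all preferences, including those that find some transactions unacceptable.

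Our first result is an existence theorem. Give every transaction a surplus, positive or negative, and admit every cycle with positive total surplus. Admit also some two-agent cycles of surplus zero, which we call marriages, provided that their transactions form no odd cycle of surplus zero. Then the core is non-empty (Theorem 1). For instance, a marriage market keeps a non-empty core when we add every cycle that passes through a broker. The games covered need not be balanced in the sense of Scarf (1967).

Our main result is the converse. A rule that guarantees a non-empty core must be of this form, except possibly that it forbids some two-agent or three-agent cycles of positive surplus (Theorem 2). We obtain an exact characterization among the rules that admit such short cycles whenever they admit their doubles (Theorem 3). We have not decided whether this proviso can be dropped.

Beyond that proviso, no convexity, monotonicity or homogeneity is assumed. The main step is to show that stability itself forces a cycle of four or more agents and all its multiples to be treated alike. The familiar odd-ring examples do not show this, and we construct a different family of markets with empty cores. It follows, for example, that requiring one broker in every cycle guarantees a non-empty core, while requiring two does not.

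The closest earlier work is Quint (1997), who fixes the agents and a list of allowable cycles. He gives a balancedness condition that is necessary and sufficient for a guaranteed core when there is a transferable resource, and a weaker one that is sufficient when there is none. Kaneko and Wooders (1982) and Boros, Gurvich and Vasin (1997) treat lists of coalitions with unrestricted pay-offs, so their conditions exclude the housing market. Ekici and Yenmez (2026) combine exchange with priority-based matching and characterize the policies that admit a suitable strategy-proof mechanism. Csáji and Nguyen (2026) restore a core under bounded cycle lengths by adding donors.

Without marriages, Theorem 1 is a close relative of the theorems of Quinzii (1984) and Gale (1984) on housing markets with money; see also Manjunath and Tamura (2026). We claim little novelty for that case. The new device in our proof is to make the surplus of a transaction depend on whether its owner would accept a marriage in return. The rounding by Birkhoff's theorem follows Shapley and Scarf (1974), and the splitting of even cycles into pairs follows Tan (1991). Lemma 1 adapts the room-mates example of Gale and Shapley (1962), as do Abeledo and Isaak (1991).

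In the final section we turn to the weak bargaining set, which Lahiri modelled on Klijn and Massó (2003). His Theorem 4 asserts that it is never empty. We give a five-agent counterexample, and show that a rule guarantees a non-empty weak bargaining set exactly when it guarantees a non-empty core (Theorem 4 below).

## 2. Contract Choice Problems and Exchange Rules:

*A contract choice problem (CCP) consists of a finite set $X$ of agents and, for every coalition $S$, a non-empty finite set $F(S)\subset\mathbb R^S$, with $F(\{a\})=\{0\}$. An outcome $(f,v)$ consists of a partition $f$ of $X$ and a function $v:X\to\mathbb R_+$ with $v|S\in F(S)$ for all $S\in f$. A coalition $S$ blocks $(f,v)$ if some vector in $F(S)$ exceeds $v$ at every member of $S$. The core is the set of unblocked outcomes.*

A *market* is a finite directed graph on $X$ without loops. Its arcs are called *transactions*. In a transaction $e$ from $a$ to $b$, agent $a$ receives the object of $b$ and obtains the pay-off $u(e)>0$. We call $e$ a transaction of $a$. Unacceptable transactions are omitted, and parallel arcs may represent different terms. A *cycle* is a directed cycle through two or more distinct agents. A *swap* is a cycle of length two.

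A family of *admissible* cycles turns a market into a CCP. For $\#S\ge2$, the set $F(S)$ consists of the pay-off vectors of the admissible cycles whose set of agents is $S$, together with $(-1,\dots,-1)$. An outcome is thus given by disjoint admissible cycles, the other agents being *single* with pay-off zero. It belongs to the core if and only if no admissible cycle pays every one of its members more.

Fix a finite directed graph, with loops and parallel arcs allowed. Its vertices are *types* and its arcs are *kinds*. Let $K$ be the set of kinds. In a *typed market* every agent has a type, and every transaction from $a$ to $b$ has a kind leading from the type of $a$ to the type of $b$.

A *pattern* is a vector $x\in\mathbb Z_+^K$ that counts the kinds along some closed walk of length $|x|\ge2$ in the graph of types. Two patterns *meet* if they visit a common type. Positive integer multiples of patterns are patterns, and so is the sum of two patterns that meet.

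*A rule is any set $L$ of patterns. A cycle in a typed market is admissible if its pattern belongs to $L$. The rule guarantees the core if every typed market has a non-empty core.*

*A rule $L$ is a budget-and-marriage rule if for every $n\ge2$ there is $w\in\mathbb R^K$ such that all patterns $x$ with $|x|\le n$ satisfy the following.*

*(B1) If $w\cdot x>0$, then $x\in L$.*

*(B2) If $x\in L$, then either $w\cdot x>0$, or $|x|=2$ and $w\cdot x=0$. In the latter case $x$ is called a marriage.*

*(B3) If $|x|$ is odd and every kind in $x$ occurs in some marriage, then $w\cdot x\ne0$.*

The dependence of $w$ on $n$ accommodates weak inequalities and lexicographic budgets.

*A rule satisfies the short-cycle condition if $2x\in L$ implies $x\in L$ for all patterns $x$ with $|x|\le3$.*

## 3. The non-emptiness of the core:

The existence theorem needs no types. For a function $w$ on transactions, $w(C)$ denotes its sum over the cycle $C$.

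**Theorem 1:** Suppose that a market and its admissible cycles admit a real function $w$ on transactions such that:

a. every cycle $C$ with $w(C)>0$ is admissible;

b. every other admissible cycle is a swap with $w(C)=0$, called a marriage;

c. no cycle of odd length with $w(C)=0$ consists entirely of transactions that belong to marriages.

Then the core is non-empty.

**Proof:** We may assume that $N=\#X\ge2$. Scale $w$ so that $|w(C)|\ge N+1$ for every cycle with $w(C)\neq0$.

*Levels.* Number the $d_a$ transactions of agent $a$ by $r(e)\in\{1,\dots,d_a\}$ in increasing order of pay-off, breaking ties arbitrarily. For $\lambda\in\Lambda=\prod_a[0,d_a]$ and a transaction $e$ of $a$, put
$$\alpha_e=\min\{1,\max\{0,r(e)-\lambda_a\}\}.$$
If $\alpha_e>0$, then every transaction that $a$ prefers to $e$ has $\alpha=1$. If $\lambda_a=0$, then all transactions of $a$ have $\alpha=1$.

Call $e'$ a partner of $e$ if the two form a marriage. Let $\beta_e$ be the largest $\alpha_{e'}$ over the partners of $e$, and zero if there are none. Put
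$$\hat w(e)=w(e)+\beta_e-1+1/N.$$
Then $|\hat w(C)-w(C)|\le N$ for every cycle $C$. We use two consequences.

(I) If $\hat w(C)>0$, then either $w(C)>0$, or $w(C)=0$ and $\beta_e>0$ for all $e\in C$. Indeed, $w(C)<0$ gives $\hat w(C)\le-1$. If $w(C)=0$ and some $\beta_e=0$, then $\hat w(C)\le-1+N/N=0$.

(II) If $C$ is admissible and $\alpha_e=1$ for all $e\in C$, then $\hat w(C)\ge2/N$. Indeed, $w(C)>0$ gives $\hat w(C)\ge1$, and for such a marriage $\hat w(C)=2/N$.

*A fixed point.* A circulation is a non-negative function $\varphi$ on transactions whose inflow equals its outflow at every agent. Let $\varphi(\lambda)$ be the unique maximizer of
$$N^2\sum_e\hat w(e)\varphi_e-\tfrac12\sum_e\varphi_e^2$$
over the circulations with $\varphi_e\le2\alpha_e$ for all $e$.

The feasible sets are non-empty, convex and uniformly bounded, and their graph is closed. They are lower hemicontinuous in $\lambda$, because a feasible circulation remains feasible at nearby levels after multiplication by a factor close to one. By the maximum theorem, $\varphi(\lambda)$ is continuous.

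Let $h_a(\lambda)$ be the outflow at $a$. By Brouwer's theorem, the map
$$\lambda_a\mapsto\min\{d_a,\max\{0,\lambda_a+h_a(\lambda)-1\}\}\qquad(a\in X)$$
has a fixed point in $\Lambda$, which we now fix. If $h_a>1$, then $\lambda_a=d_a$, so all transactions of $a$ have $\alpha=0$ and $h_a=0$, a contradiction. Hence $h_a\le1$ for all $a$. Moreover, $h_a<1$ implies $\lambda_a=0$.

The derivative of the objective in the direction of a cycle $C$ is $N^2\hat w(C)-\varphi(C)$. This gives two further facts.

(III) If $\varphi$ is positive throughout $C$, then $\hat w(C)>0$. Otherwise a small reduction of the flow on $C$ would raise the objective.

(IV) No admissible cycle has $\alpha=1$ throughout. On such a cycle $\varphi_e\le1<2\alpha_e$, so the flow could be increased. By (II), the derivative in that direction is at least $2N-N>0$.

*Rounding.* Form the matrix whose $(a,b)$ entry is the total flow from $a$ to $b$ for $a\ne b$, and whose $(a,a)$ entry is $1-h_a$. It is doubly stochastic, so by Birkhoff's theorem its support contains a permutation. We obtain disjoint cycles on which $\varphi$, and hence $\alpha$, is positive. Every agent outside them has $h_a<1$, and so $\lambda_a=0$.

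Keep those cycles for which $w(C)>0$. They are admissible by (a). By (I) and (III), each remaining cycle has $w(C)=0$, and each of its transactions has a partner with $\alpha>0$. By (c), its length is even. Take every second transaction of the cycle together with such a partner. This replaces the cycle by disjoint marriages covering the same agents.

In the resulting outcome, each agent either uses a transaction with $\alpha>0$, or is single with $\lambda_a=0$. In both cases every transaction that would pay her more has $\alpha=1$. By (IV), no admissible cycle blocks. Q.E.D.

Taking $w\equiv1$ gives the core existence theorem of Shapley and Scarf. Taking $w\equiv0$ gives that of Gale and Shapley.

**Example 1:** Let there be men, women and brokers. Admit every swap between a man and a woman, and every cycle containing a broker. The core is non-empty: take $w=1$ on the transactions of brokers and $w=0$ elsewhere.

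**Example 2:** Order the agents by age. Admit every swap, as in the room-mates problem. Admit also every cycle in which a strict majority of the members receive the object of someone older. Take $w=1$ for receiving from an older agent and $w=-1$ otherwise. A cycle with $w(C)=0$ has even length, so the core is non-empty.

**Example 3:** The games of Theorem 1 need not be balanced. Take agents $l_i,m_i,r_i$ for $i\in\mathbb Z_3$, with all pay-offs equal to one. There are transactions $l_i\rightleftarrows m_i\rightleftarrows r_i$ with $w=0$, and transactions $r_i\to r_{i+1}$ and $l_{i+1}\to l_i$ with $w=1$. Admit the cycles with $w(C)>0$.

The three admissible cycles $(l_i,m_i,r_i,r_{i+1},m_{i+1},l_{i+1})$ cover every agent exactly twice. Yet no outcome pays everyone. Its cycles would cross between the $l$'s and the $r$'s exactly three times, whereas each cycle crosses an even number of times.

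## 4. The rules that guarantee a non-empty core:

The markets in this section are built from *principal agents* joined by *routes*. A route is a directed path from one principal agent to another, whose kinds follow a prescribed walk in the graph of types. Its interior agents are new and are used for nothing else. A principal agent ranks the routes that start from her by the pay-offs of their first transactions.

Every cycle is then a concatenation of routes. An admissible cycle blocks an outcome if each of its principal agents prefers her route on it to her present position. This is because those routes are unused, so their interior agents are single.

*A lens is a pair $(t,b)$ of non-empty walks in the graph of types such that $tb$ is a closed walk with pattern in $L$. A ring is a cyclic sequence of lenses $(t_1,b_1),\dots,(t_m,b_m)$ in which each $t_i$ ends where $t_{i+1}$ begins. Its rims are the closed walks $t_1\cdots t_m$ and $b_m\cdots b_1$.*

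**Lemma 1:** If $L$ guarantees the core, then every ring with an odd number $m\ge3$ of lenses has a rim whose pattern is in $L$.

**Proof:** Take principal agents $a_i$ for $i\in\mathbb Z_m$. Join $a_i$ to $a_{i+1}$ by a route along $t_i$, and $a_{i+1}$ to $a_i$ by a route along $b_i$. Let $a_i$ prefer $t_i$ to $b_{i-1}$. The only cycles are the lenses and the rims.

If neither rim is admissible, an outcome consists of disjoint lenses. As $m$ is odd, some $a_{i+1}$ is single. Then $a_i$ does not use $t_i$, and the $i$-th lens blocks. So the core is empty. Q.E.D.

The next lemma is the main construction.

**Lemma 2:** Let $x$ be a pattern of length $\ell$. Let $c\le g$ and $s$ be positive integers with $c\ell\ge4$. If
$$cx\notin L,\qquad(2g-c)x\notin L,\qquad sg\,x\in L,$$
then $L$ does not guarantee the core.

**Proof:** Put $h=sg$. Fix a closed walk with pattern $x$ and number its positions modulo $\ell$. Each agent will have a position, and the type found there. Each transaction will advance the position by one, and have the corresponding kind. A cycle of length $k\ell$ therefore has pattern $kx$.

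For each $j\in\mathbb Z_s$ take a *block* of four principal agents $0_j,1_j,2_j,3_j$, where $i_j$ has position $i$. The table lists each agent's routes from best to worst, giving the end point and the length.

| Agent | Top | Second | Spare | Back |
|---|---|---|---|---|
| $0_j$ | $1_j$; $1$ | $2_{j-1}$; $(g-c)\ell+2$ | $2_j$; $2$ | $3_j$; $(h-c)\ell+3$ |
| $1_j$ | $2_j$; $1$ | $3_j$; $(h-c)\ell+2$ | $3_j$; $2$ | $0_j$; $h\ell-1$ |
| $2_j$ | $3_j$; $1$ | $0_{j+1}$; $g\ell-2$ | none | $1_j$; $h\ell-1$ |
| $3_j$ | $0_j$; $c\ell-3$ | $1_j$; $h\ell-2$ | none | $2_j$; $h\ell-1$ |

All lengths are positive and consistent with the positions. Call the second route of $2_j$ a *forward link*, and the second route of $0_j$ a *backward link*.

Two sorts of cycle are inadmissible. The four top routes of a block form a cycle of length $c\ell$. The two links between $2_j$ and $0_{j+1}$ form a cycle of length $(2g-c)\ell$.

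The following cycles have length $h\ell$, and so are admissible.

(A) The top route from $i_j$ to $(i+1)_j$ and the back route of $(i+1)_j$, with $i+1$ taken modulo 4.

(B) The spare route of $1_j$ and the second route of $3_j$.

(C) The top routes of $1_j$ and $2_j$ and the second route of $3_j$.

(D) The top routes of $3_j$ and $0_j$ and the second route of $1_j$.

(E) A *forward tour*. It uses all forward links, and goes from each $0_j$ to $2_j$ either by the spare route or by two top routes.

(F) The *backward tour*. It uses all backward links and the top routes of all $2_j$ and $3_j$.

We assume nothing about the other cycles. Suppose that some outcome belongs to the core.

No principal agent is single. If $(i+1)_j$ were single, then $i_j$ would not be using her top route, and (A) would block.

The two links between $2_j$ and $0_{j+1}$ are never both used, since they form an inadmissible cycle. As many used routes enter a block as leave it. So the forward flow minus the backward flow between $2_j$ and $0_{j+1}$ does not depend on $j$. Hence the links in use are exactly all the forward links, exactly all the backward links, or none.

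Fix $j$. Put $\pi(i)=i'$ if the route used by $i_j$ ends at an agent labelled $i'$, in whichever block. If $2_j$ leaves by a link, then $0_j$ is entered by a link, and likewise with $0_j$ and $2_j$ interchanged. So $\pi$ is a permutation of $\{0,1,2,3\}$ without fixed points. Five of the nine such permutations, written in cycle notation, are excluded at once:

- For $(0123)$ the outcome would contain the inadmissible cycle of top routes.
- For $(0321)$ and $(01)(23)$ both $1_j$ and $3_j$ use back routes, so (B) blocks.
- For $(0132)$ neither $1_j$ nor $2_j$ uses her top route and $3_j$ uses her back route, so (C) blocks.
- For $(0231)$ neither $3_j$ nor $0_j$ uses her top route and $1_j$ uses her back route, so (D) blocks.

Suppose that the forward links are used. Then in every block $\pi$ is $(02)(13)$ or $(0312)$. In both cases neither $2_j$ nor $3_j$ uses her top route. Since no backward link is used, $0_j$ uses her spare route or her back route. So the backward tour blocks.

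Suppose that the forward links are not used. Then in every block $\pi$ is $(03)(12)$ or $(0213)$. In both cases $2_j$ uses her back route and prefers the forward link. In the first case $0_j$ uses her back route and prefers the spare route. In the second case neither $0_j$ nor $1_j$ uses her top route. So a forward tour blocks.

Hence the core is empty. Q.E.D.

**Lemma 3:** Let $L$ guarantee the core, and let $x$ be a pattern.

a. If $|x|\ge4$ and $sx\in L$ for some $s\ge1$, then $x\in L$.

b. If $|x|\ge3$ and $x\in L$, then $2x\in L$.

**Proof:** Part (a) is Lemma 2 with $c=g=1$.

For (b), note two ways of cutting a closed walk with pattern $x\in L$ into lenses. Written as $pq$, it gives the two lenses $(p,q),(q,p)$, which contribute $x$ to each rim. Written as $pqr$, it gives the three lenses $(p,qr),(q,rp),(r,pq)$, which contribute $x$ to the first rim and $2x$ to the second. Together these form a ring of five lenses with rims $2x$ and $3x$.

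Suppose that $2x\notin L$. Lemma 1 gives $3x\in L$. Part (a), applied to $2x$, gives $4x\notin L$. This contradicts Lemma 2 with $c=2$, $g=3$ and $s=1$. Q.E.D.

For a rule that guarantees the core, let $P$ be the set of patterns $x$ with $2x\in L$. By Lemma 3, $P$ and $L$ contain the same patterns of length at least four.

**Lemma 4:** Let $L$ guarantee the core, and let the patterns $x$ and $y$ meet.

a. If $x\in P$ and $y\in L$, then $x+y\in P$.

b. If $x\notin P$ and $y\notin P$, then $x+y\notin P$.

**Proof:** Let $W$ and $W'$ be closed walks with patterns $x$ and $y$, starting at a common type.

For (a), write $W'=pq$. The lenses $(W,W),(p,q),(q,p)$ form a ring, both of whose rims have pattern $x+y$. By Lemma 1, $x+y\in L$. As $|x+y|\ge4$, it belongs to $P$.

For (b), suppose that $2x+2y\in L$. Three copies of the lens $(WW,W'W')$ form a ring, so $6x\in L$ or $6y\in L$. Lemma 3(a) then gives $2x\in L$ or $2y\in L$, a contradiction. Q.E.D.

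**Theorem 2:** Let $L$ be any rule that guarantees the core. For every $n\ge2$ there is $w\in\mathbb R^K$ such that all patterns $x$ with $|x|\le n$ satisfy (B2), (B3) and

(B1′) If $w\cdot x>0$, then $2x\in L$. If in addition $|x|\ge4$, then $x\in L$.

In particular, a cycle of length between $4$ and $n$ is admissible if and only if its pattern satisfies $w\cdot x>0$.

**Proof:** Consider the following finite system, in which all patterns have length at most $n$:
$$w\cdot x>0\quad(x\in P),\qquad w\cdot y\ge0\quad(y\in L),\qquad w\cdot z\le0\quad(z\notin P).\tag{1}$$
Suppose that it has no solution. By Motzkin's transposition theorem there is an identity
$$\sum_{x\in P}a_x\,x+\sum_{y\in L}b_y\,y=\sum_{z\notin P}c_z\,z$$
with non-negative coefficients and some $a_x>0$. As the data are integral, we may take the coefficients to be integers.

Double the identity, and regard $2a_xx$ as $a_x$ copies of $2x$, which belongs to both $L$ and $P$. The left side is now a sum of members of $L$, one of which, say $x^0$, belongs to $P$. The right side is a sum of patterns outside $P$.

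The kinds occurring in the identity form a subgraph of the graph of types. Every term lies in one connected component of it. Retain only the terms in the component of $x^0$, which preserves the identity. On either side the terms can now be ordered so that each meets the sum of its predecessors, and on the left we may begin with $x^0$. By Lemma 4(a) the left side belongs to $P$. By Lemma 4(b) the right side does not. This contradiction shows that (1) has a solution $w$.

If $w\cdot x>0$, then $x\in P$, and (B1′) follows from Lemma 3(a).

If $x\in L$ and $|x|\ge3$, then $x\in P$ by Lemma 3(b), so $w\cdot x>0$. If $x\in L$ and $|x|=2$, then $w\cdot x\ge0$. This is (B2).

For (B3), let $k_1\cdots k_m$ be a closed walk with pattern $x$, where $m$ is odd and $3\le m\le n$. Suppose that each $k_i$ forms a marriage with some kind $k_i'$. The lenses $(k_i,k_i')$ form a ring. Its rims $x$ and $x'$ have length $m$, and $w\cdot x'=-w\cdot x$. By Lemma 1 and (B2), one of $w\cdot x$ and $w\cdot x'$ is positive. Hence $w\cdot x\ne0$. Q.E.D.

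**Theorem 3:** A rule guarantees the core and satisfies the short-cycle condition if and only if it is a budget-and-marriage rule.

**Proof:** Under the short-cycle condition, (B1′) implies (B1). So Theorem 2 gives one direction.

Conversely, let $L$ be a budget-and-marriage rule. Given a typed market, take $w$ for some $n\ge\#X$, and give each transaction the weight of its kind. Then (B1)–(B3) give the hypotheses of Theorem 1. Finally, suppose that $|x|\le3$ and $2x\in L$, and take $w$ for $n=6$. Then (B2) gives $w\cdot2x>0$, and (B1) gives $x\in L$. Q.E.D.

The next two corollaries do not assume the short-cycle condition.

**Corollary 1:** A rule whose patterns have bounded length guarantees the core if and only if it admits only swaps, and the types can be divided into two sides so that every admissible swap joins the two sides.

**Proof:** Suppose that the rule guarantees the core. By Lemma 3(b), an admissible pattern of length at least three would give arbitrarily long ones. So only swaps are admissible. If the graph that they define on the types is not bipartite, it has a closed walk of odd length at least three. This gives a ring with no admissible rim, contrary to Lemma 1. The converse is Theorem 1 with $w\equiv0$. Q.E.D.

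**Corollary 2:** Let there be one type and one kind, so that a rule is a set of lengths. A non-empty rule that guarantees the core is one of $\{2,3,\dots\}$, $\{3,4,\dots\}$ and $\{4,5,\dots\}$.

**Proof:** If $2\in L$, a ring of three swaps shows that $3\in L$. So $L$ contains some length $m\ge3$. For every $n\ge m$, the number $w$ of Theorem 2 is therefore positive, and all lengths from $4$ to $n$ belong to $L$. Q.E.D.

The first of these three rules is the housing market. The other two violate the short-cycle condition, and we do not know whether they guarantee the core.

**Example 4:** Let there be brokers and ordinary agents, any of whom may trade with any other. The rule that every cycle contain a broker guarantees the core, by Theorem 1. The rule that every cycle contain at least two brokers does not, by Lemma 3(a) applied to a four-agent pattern with one broker.

**Example 5:** Let a rule impose two budgets, $w^1\cdot x\ge0$ and $w^2\cdot x\ge0$. Suppose that two patterns meet, that each violates a budget, and that their sum satisfies both. By Lemma 4(b), the rule does not guarantee the core.

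## 5. The weak bargaining set:

We restate the definitions of Lahiri (2004).

*An outcome $(f,v)$ is Pareto optimal if no vector in $F(X)$ is at least $v$ everywhere and larger somewhere. A strong objection against it is an outcome $(f',v')$ with a coalition $T\in f'$, such that $v'>v$ throughout $T$ and no subset of $T$ blocks $(f',v')$. The objection is justified unless $(f',v')$ is blocked by a coalition $U$ for which $U\cap T$, $U\setminus T$ and $T\setminus U$ are all non-empty. The weak bargaining set consists of the Pareto optimal outcomes with no justified strong objection.*

**Example 6:** Place five agents on a circle, and admit only swaps between neighbours. Agent $i$ obtains $2$ with agent $i+1$ and $1$ with agent $i-1$, modulo 5.

Every outcome leaves someone single, and by symmetry we may suppose that it is agent 5. Let $f'=\{\{4,5\},\{1,2\},\{3\}\}$ and $T=\{4,5\}$. Both members of $T$ gain. Agents 1 and 4 have their best pay-offs, so the only coalition that blocks the new outcome is $\{2,3\}$. It is disjoint from $T$, and the objection is justified. Hence the weak bargaining set is empty.

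This contradicts Theorem 4 of Lahiri (2004). The argument there assumes that the members of an objecting coalition stay out of all later objections. In our example, once $\{2,3\}$ forms, agent 1 is single and $\{5,1\}$ blocks.

**Theorem 4:** For any rule $L$, every typed market has a non-empty weak bargaining set if and only if $L$ guarantees the core. Among the rules satisfying the short-cycle condition, these are exactly the budget-and-marriage rules.

**Proof:** Suppose that the core of a market is non-empty, and take a core outcome with the largest total pay-off. Any outcome that pays everyone at least as much also belongs to the core, so the chosen outcome is Pareto optimal. It admits no strong objection. Hence it belongs to the weak bargaining set.

Conversely, take a typed market with an empty core. Delete the agents who lie on no admissible cycle, which leaves the core empty. For each remaining agent $a$, add two cycles:

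- a copy $G_a$ of an admissible cycle through $a$, in which every agent other than $a$ is new;
- a further copy $H_a$, which passes through one new agent $a^*$ of $G_a$ and otherwise consists of further new agents.

Let $a$ prefer $G_a$ to everything else, and let $a^*$ prefer $H_a$ to $G_a$. Each copy is attached at a single agent, so no other cycles are created. We show that every outcome of the enlarged market faces a justified strong objection.

Suppose that the outcome does not contain some $H_a$. The members of $H_a$ object by forming it and leaving all other agents single. They all gain and obtain their best pay-offs. So no coalition containing one of them blocks, and the objection is justified.

Suppose instead that the outcome contains every $H_a$. Then it contains no $G_a$, and its other cycles form an outcome of the original market. Among the cycles of the original market that block it, choose one, $C$, with the fewest agents and, subject to this, the largest total pay-off. Let $T$ be its set of agents. Let $(f',v')$ consist of $C$, the cycles $H_a$ for $a\in T$, and the cycles $G_a$ for the original agents $a\notin T$, with everyone else single.

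No subset of $T$ blocks $(f',v')$, by the choice of $C$. Consider a cycle that meets $T$ without being contained in it. If it belongs to the original market, it contains an original agent outside $T$, who has her best pay-off. Otherwise it is $G_a$ for some $a\in T$, and it contains $a^*$, who has her best pay-off. In neither case does it block. So the objection is justified, and the weak bargaining set is empty.

The last assertion follows from Theorem 3. Q.E.D.

## References

Abeledo, H. and G. Isaak (1991): A characterization of graphs that ensure the existence of stable matchings. *Mathematical Social Sciences* 22.

Biró, P. and E. McDermid (2010): Three-sided stable matchings with cyclic preferences. *Algorithmica* 58.

Boros, E., V. Gurvich and A. Vasin (1997): Stable families of coalitions and normal hypergraphs. *Mathematical Social Sciences* 34.

Csáji, G. and T. Nguyen (2026): Core-stable kidney exchange via altruistic donors. arXiv:2602.10725.

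Ekici, Ö. and M. B. Yenmez (2026): Exchange rights and vacancy priorities. arXiv:2611.27684.

Gale, D. (1984): Equilibrium in a discrete exchange economy with money. *International Journal of Game Theory* 13.

Gale, D. and L. S. Shapley (1962): College admissions and the stability of marriage. *American Mathematical Monthly* 69.

Kaneko, M. and M. H. Wooders (1982): Cores of partitioning games. *Mathematical Social Sciences* 3.

Klijn, F. and J. Massó (2003): Weak stability and a bargaining set for the marriage model. *Games and Economic Behavior* 42.

Lahiri, S. (2004): Stable outcomes for contract choice problems. arXiv:math/0401199.

Manjunath, V. and Y. Tamura (2026): Indivisibilities and budget constraints: generic existence of competitive equilibrium, and lessons along the way. arXiv:2612.28499.

Quint, T. (1997): Restricted houseswapping games. *Journal of Mathematical Economics* 27.

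Quinzii, M. (1984): Core and competitive equilibria with indivisibilities. *International Journal of Game Theory* 13.

Scarf, H. E. (1967): The core of an N person game. *Econometrica* 35.

Shapley, L. S. and H. E. Scarf (1974): On cores and indivisibility. *Journal of Mathematical Economics* 1.

Tan, J. J. M. (1991): A necessary and sufficient condition for the existence of a complete stable matching. *Journal of Algorithms* 12.
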